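# The Patience of Constrained Stationary ε-Nash Equilibria in Multi-player Stochastic Graph Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The patience of a stationary strategy profile is the inverse of the smallest non-zero probability that it uses. We study the patience needed by exact and approximate Nash equilibria that meet given payoff constraints, in turn-based stochastic games with terminal rewards in $[0,1]$. For $n$ vertices, $m$ edges, $k$ players and $\tau$-bit numbers, Asadi, Brice, Chatterjee and Thejaswini (2025) proved an upper bound of $2^{\tau 2^{O(mk)}}$ and, for exact equilibria, a lower bound of $2^{2^{\Omega(n)}}$.

We determine the second exponent up to a constant factor whenever $k_0\le k\le n\le m$, where $k_0$ is an absolute constant. It is
$$\Phi=m^*\log\frac{2kn}{m^*},\qquad\text{where } m^*=\min(m,kn).$$
If a constrained stationary equilibrium exists, then one of patience $2^{\tau 2^{O(\Phi)}}$ exists. Conversely, we construct games with fair coins and rewards in $\{0,1\}$ that have an exact constrained stationary equilibrium, but in which every stationary $\frac1{10}$-Nash equilibrium meeting the constraints up to $\frac1{10}$ has patience $2^{2^{\Omega(\Phi)}}$.

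In this range, the second exponent is therefore $\Theta(n\log k)$ for sparse graphs and $\Theta(kn)$ for dense graphs, and it reaches $\Theta(n^2)$ with $n$ players.

## 1 Introduction

In a turn-based stochastic game, several players and a random environment move a token on a graph until it reaches a terminal vertex, which determines everyone's reward. Such a game may have many equilibria of very different quality, so one usually asks for an equilibrium whose payoffs lie in prescribed intervals. This question is undecidable for general strategies [UW11]. For stationary strategies, which randomise but have no memory, it is $\exists\mathbb R$-complete [HS20].

Asadi, Brice, Chatterjee and Thejaswini [ABCT25] placed an approximate version of the stationary problem in $\mathsf{FNP}^{\mathsf{NP}}$. Their algorithm guesses a profile in floating-point notation. It rests on a structural result [ABCT25, Lemma 6]: if a constrained equilibrium exists, then there is one whose non-zero probabilities are all at least $2^{-\tau2^{O(mk)}}$. The *second exponent* of this bound, $O(mk)$, is essentially the number of bits that must be reserved for the exponent of each floating-point number.

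The same authors give five-player games that force a second exponent $\Omega(n)$. Their example concerns exact equilibria only, and they conjecture that fixed-point numbers of polynomial length suffice for constrained $\varepsilon$-equilibria. For $n$-vertex games with up to $n$ players, their bounds leave the second exponent between $n$ and $n^3$ even in the exact case. They also leave open whether the number of players has any effect on it.

**Our setting.** We keep the model of [ABCT25]. Strategies are stationary, rewards lie in $[0,1]$, and payoffs are measured from the initial vertex. Throughout, $k\le n\le m$, logarithms are binary, and
$$m^*=\min(m,kn),\qquad \Phi=m^*\log(2kn/m^*).$$

**Our results.** We show that $O(mk)$ can be replaced by $O(\Phi)$ (Theorem 3). Our main result is that this is optimal once $k$ is at least a large absolute constant $k_0$ (Theorem 10). The lower bound holds even when both the equilibrium condition and the payoff constraints are relaxed by $1/10$.

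| Regime ($k_0\le k\le n\le m$) | Upper bound of [ABCT25] | Worst-case second exponent |
|---|---|---|
| $k$ fixed | $O(m)$ | $\Theta(n)$ |
| $m=O(n)$ | $O(kn)$ | $\Theta(n\log k)$ |
| $m\ge kn$ | $O(mk)$ | $\Theta(kn)$ |
| $k=n,\ m=n^2$ | $O(n^3)$ | $\Theta(n^2)$ |

Repeated squaring doubles the logarithm of the patience with each gadget. Our games do much more. In the sparse case they multiply it by $k^{\Omega(1)}$ per edge, and in the dense case by $2^{\Omega(k)}$ per vertex. They have only four terminals and two distinct reward functions, so the dependence on $k$ comes entirely from how control is divided among the players.

As a consequence, we determine the total length of the exponents in a floating-point solution (Corollary 14). The case $k=k_0$ also shows that the conjecture above fails.

### Technical overview

**Upper bound.** After sparsifying the profile, we describe an equilibrium by bilinear inequalities between $O(m^*)$ probabilities and $O(kn)$ values. A general root bound [BPR96] would then give the second exponent $O(kn)$. To exploit the imbalance between the two groups of variables, we use the degree of a hyperdeterminant instead.

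**Large weights.** After taking logarithms, comparing the probabilities of two paths means comparing two sums of edge weights. Paths can share edges, so $h$ long sums can fit in a graph of size $O(h)$. We find such a family of sums with determinant $h^{\Omega(h)}$. An arithmetic argument turns this determinant into a ratio forced on the solutions. The outcome is a *template* of size $h$ that multiplies a weight difference by $h^{\Omega(h)}$.

**Lower bound.** We pack many edge-disjoint copies of the template on few vertices and connect them in series. Comparisons are enforced by *inspectors*, who may repeat an experiment until it ends the play. This turns a multiplicative error in a tiny probability into a constant gain. Each inspector is responsible for many comparisons.

**Related work.** Patience was introduced by Everett [Eve57]. Doubly exponential bounds are known for concurrent games, both zero-sum [HKM09] and non-zero-sum [CHI15], and floating-point strategies go back to [FM13]. Enforcing inequalities by threats of deviation is standard [UW11, HS20, ABCT25]. Approximate constrained equilibria with memory are studied in [BHT26].

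Dense $h\times h$ systems with small coefficients can force numbers of size $h^{\Omega(h)}$ [Hås94, AV97]. We need the same effect in a graph with $O(h)$ edges. Our graph is a variant of Hesse's alternating construction [Hes03]. We analyse it by the trace method of Chazelle and Lvov [CL01], which was applied to path systems in [BDG+24]. The weights needed to realise shortest paths are studied in [BBW24] and [Pre27]. The latter exhibits minors of size $2^{\Omega(n\log n)}$ for planar instances that nevertheless have polynomial weights [Pre27, Theorem F.1], so a large minor alone is not enough.

Perturbing a matrix to control its Smith form is familiar from computer algebra [EGV00]. Packing copies along arithmetic progressions is an idea of Ruzsa and Szemerédi [RS78]. Our root bound follows the deformation method of [JPT13].

## 2 Preliminaries

We write $[q]=\{1,\dots,q\}$. Paths have at least one edge, and components of a directed graph are taken with directions ignored. For edge weights $y$, we write $y(\pi)$ for their sum along a path $\pi$. For edge probabilities $p$, we write $p(\pi)$ for their product.

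**Definition 1 (Game).** A *game* consists of a finite directed graph, an initial vertex $v_0$, and a finite set of players. Vertices without successors are *terminals*. Every other vertex is either controlled by one player or is *stochastic*, in which case it has a fixed distribution on its outgoing edges. A terminal $t$ gives player $i$ a reward $\mu_i(t)\in[0,1]$. Infinite plays give everyone $0$.

A *coin* is a stochastic vertex with two edges of probability $1/2$. A *strategy* chooses a distribution on the outgoing edges of each vertex of its player, and a *profile* has one strategy per player. The *payoff* of a player is her expected reward from $v_0$. An *instance* is a game with an interval $[\theta_i,\theta_i']$ for each player. All its numbers are rational.

**Definition 2 (Constrained equilibrium).** For $\varepsilon\ge0$, a profile is an *$\varepsilon$-constrained NE* if no player can increase her payoff by more than $\varepsilon$ by changing her strategy, and the payoff of each player $i$ lies in $[\theta_i-\varepsilon,\theta'_i+\varepsilon]$. For $\varepsilon=0$ we say *constrained NE*.

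A profile *uses* an edge if it leaves a controlled vertex and has positive probability. The *patience* of the profile is the inverse of the least probability of a used edge.

## 3 Finding equilibria of bounded patience

This section proves the following theorem.

**Theorem 3.** *Let $k\le n\le m$ and $\varepsilon\ge0$. Consider an instance with at most $n$ vertices, $m$ edges and $k$ players, in which all numbers, including $\varepsilon$, have bit-size at most $\tau$. If it has an $\varepsilon$-constrained NE, then it has one that uses at most $3m^*$ edges and has patience at most $2^{\tau2^{O(\Phi)}}$.*

We need a root bound for bilinear systems, which is proved in Appendix A.

**Lemma 4.** *Let $1\le a\le b$ and $b\ge2$. Let $X$ be the set of points $(z,x,y)\in\mathbb R\times\mathbb R^a\times\mathbb R^b$ satisfying $S$ inequalities $f_j\ge0$, which include the bounds $0$ and $1$ on every variable. Suppose that each $f_j$ is affine in $(z,x)$, is affine in $y$, and has integer coefficients of absolute value at most $2^\lambda$. If $X\ne\emptyset$ and $z^*=\max_Xz>0$, then*
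$$\log(1/z^*)\le(\lambda+S)\,(2b/a)^{O(a)}.$$

*Proof of Theorem 3.* Let $\bar\sigma$ be an $\varepsilon$-constrained NE. Let $r_v^i$ be player $i$'s expected reward from $v$, and let $s_v^i$ be the value of her best response from $v$. Let $Z$ be the set of vertices from which $\bar\sigma$ reaches no terminal.

*Sparsification.* At each controlled vertex $v\notin Z$, mark the first edge of a shortest positive-probability path to a terminal. At each controlled vertex $v$, consider the distributions that are supported within the support of $\bar\sigma(v)$ and give the same averages as $\bar\sigma(v)$ to the $2k$ functions $r^i,s^i$. They form a polytope whose extreme points have at most $2k+1$ positive coordinates.

Choose an extreme point, maximising the probability of the marked edge if there is one. The set $F$ of edges in the chosen supports contains all marked edges, and $|F|\le\min(m,3kn)\le3m^*$.

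*The system.* We use the usual encoding of equilibria [UW11]. Take variables $z$, $(p_e)_{e\in F}$, $(r^i_v)$ and $(s^i_v)$, all in $[0,1]$. Other controlled edges have probability $0$, and stochastic edges keep their probabilities. Impose the following conditions.

1. We have $p_e\ge z$ for $e\in F$, and the probabilities at each controlled vertex sum to $1$.
2. At terminals, $r^i_t=s^i_t=\mu_i(t)$. On $Z$, $r^i_v=0$. Elsewhere, $r^i_v=\sum_wp_{vw}r^i_w$.
3. If $i$ controls $v$, then $s^i_v\ge s^i_w$ for all successors $w$. At other non-terminal vertices, $s^i_v\ge\sum_wp_{vw}s^i_w$.
4. We have $s^i_{v_0}\le r^i_{v_0}+\varepsilon$ and $\theta_i-\varepsilon\le r^i_{v_0}\le\theta_i'+\varepsilon$.

The sparsified profile, with the original values $r$ and $s$, gives a solution with $z>0$.

Conversely, take any solution with $z>0$. Under $p$, the set $Z$ is closed, and a terminal is reachable from every vertex outside $Z$. Condition 2 therefore identifies $r$ with the expected rewards. By condition 3, $s^i$ is a non-negative supermartingale under every strategy of player $i$, so it bounds her payoff after any deviation. Hence $p$ is an $\varepsilon$-constrained NE.

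Add dummy variables so that there are $a=3m^*$ probability variables and $b=3kn$ value variables. After clearing denominators, Lemma 4 applies with $S=O(n^2)$ and $\lambda=O(n\tau)$. Since $(2b/a)^a=2^{3\Phi}\ge b\ge n$, we obtain $\log(1/z^*)\le\tau2^{O(\Phi)}$. ∎

## 4 About (very) large weights

We now build the amplifier used in the lower bound. This section concerns only weighted graphs. Later, the weight of an edge will be minus the logarithm of its probability.

**Definition 5 (Template).** A *template* is an acyclic graph $H$ with a height function $\eta:V(H)\to\{0,\dots,|V(H)|-1\}$ that strictly decreases along edges. Two paths are *parallel* if they start at the same height and end at the same height. A template also has:

- a set $\mathcal P$ of paths, containing every edge, such that each of them is the only path in $H$ between its endpoints;
- a set of *rules* $(\pi,\pi')\in\mathcal P^2$, where $\pi$ and $\pi'$ are parallel and lie in different components;
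- four parallel edges $a_0,a_1,b_0,b_1$ in different components, and an edge $g$ such that $a_0g\in\mathcal P$.

Its *size* is the total number of vertices, paths in $\mathcal P$, and rules. It *amplifies by* $\rho\ge1$ if the following two conditions hold.

**(A1)** Every real weighting $y$ with $y(\pi)\ge y(\pi')$ for all rules $(\pi,\pi')$ satisfies
$$y(b_1)-y(b_0)\ge\rho\,\big(y(a_1)-y(a_0)\big).$$

**(A2)** There are a positive weighting $v$ and a number $\kappa>1$ such that $v(\pi)>v(\pi')$ for all rules $(\pi,\pi')$, and
$$v(a_1)>v(a_0g),\qquad \kappa v(a_1)>v(b_1),\qquad v(b_0)>\kappa v(a_0).$$

Condition (A2) will allow us to connect copies in series.

**Proposition 6.** *For every sufficiently large integer $q$, there is a template of size $h=\Theta(q^{28})$, with $\Theta(h)$ edges, that amplifies by $h^{\Omega(h)}$.*

Fix a large $q$ and put $N=q^{14}$. We first find a large determinant, then turn it into a large ratio, and finally build the template.

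### A large determinant

**Lemma 7.** *There is a layered graph $\Gamma$, with layers $0,\dots,2q$, with $O(N)$ vertices and with $2N$ edges, that has $N$ paths from its first layer to its last with the following properties. Each is the only path between its endpoints. Their path–edge incidence matrix has a square submatrix $B$ with row sums at most $q$ and $|\det B|\ge q^{N/20}$.*

*Proof.* Let $G=(\mathbb Z/q^3\mathbb Z)^2$, and let $\omega(\alpha)=(\alpha,\alpha^2)$ for $\alpha\in[q]$. Each layer is a copy of $G\times G$. Between consecutive layers, put the edges
$$(u,w)\to(u+\omega(\alpha),w)\ \text{ from even layers},\qquad (u,w)\to(u,w+\omega(\beta))\ \text{ from odd layers},$$
for all $\alpha,\beta\in[q]$. A *point* is an edge leaving an even layer. A *line* is a path from the first layer to the last that always uses the same $\alpha$ and the same $\beta$. There are $N$ points and $N$ lines.

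Suppose that a path has the same endpoints as a line and uses $\alpha_1,\dots,\alpha_q$. Then $\sum\alpha_t\equiv q\alpha$ and $\sum\alpha_t^2\equiv q\alpha^2$ modulo $q^3$. All four numbers lie in $[q^3]$, so both congruences are equalities, and $\sum(\alpha_t-\alpha)^2=0$. The same holds for $\beta$. Thus the path is the line.

Each line has $q$ points. A point and a value of $\beta$ determine a line, so each point lies on $q$ lines. Two points of a line, in layers $2t\neq2t'$, determine $(t-t')\beta$ modulo $q^3$, and hence $\beta$. So two points lie on at most one common line.

Let $M$ be the line–point incidence matrix. Then $M^{\mathsf T}M$ has diagonal entries $q$, and the off-diagonal part of each row consists of $q(q-1)$ ones and otherwise zeros. Its eigenvalues are non-negative, with mean $q$ and mean square at most $2q^2$. By the Paley–Zygmund inequality, at least $N/8$ of them are at least $q/2$. Therefore
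$$\det(I+M^{\mathsf T}M)\ge(q/2)^{N/8}.$$
By Cauchy–Binet, the left side is the sum of the squares of all minors of $M$, of which there are at most $4^N$. For large $q$, one of them has absolute value at least $q^{N/20}$. ∎

### From a determinant to a ratio

We use the following bound on Jacobsthal's function.

**Lemma 8 ([Iwa78]).** *There is an absolute constant $C_0$ such that, for every integer $\delta\ge2$, every set of at least $C_0\log^2\delta$ consecutive integers contains one coprime to $\delta$.*

A *$B$-system* is a system of real equations of two kinds: *additions* $x=x'+x''$, and *products* $\mathbf x'=B\mathbf x$ between disjoint tuples of variables. Additions can express zero, copying and subtraction. Multiplication by an integer $s$ takes $O(\log(|s|+2))$ additions.

**Lemma 9.** *There is a $B$-system with $N$ products, $O(N^2)$ additions and $O(N^2)$ variables whose solutions form a line. On this line, two of the variables satisfy $x_{\rm out}=\rho\,x_{\rm in}$, where $x_{\rm in}$ is not identically zero and $\rho\ge|\det B|^N$.*

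*Proof.* Let $r\le N$ be the order of $B$. Start with the $r\times(r+1)$ matrix $A=(B^N\mid0)$, whose entries lie in $[0,q^N]$.

*Making the maximal minors coprime.* For $j=1,\dots,r$, we modify the entries $(j,j)$ and $(j,j+1)$ so that:

- the leading principal minor $\delta_j$ of order $j$ is non-zero;
- the top-left $j\times(j+1)$ block has rank $j$ modulo every prime.

Put $\delta_0=1$. If $\delta_j=0$ at the start of step $j$, add $1$ or $-1$ to the entry $(j,j)$. This makes $\delta_j=\pm\delta_{j-1}\ne0$.

The rank condition is automatic for primes not dividing $\delta_j$. Modulo a prime dividing $\delta_j$, the first $j-1$ rows of the leading $j\times j$ block are independent, by the previous step. Its last row is therefore a unique combination of them. So exactly one residue of the entry $(j,j+1)$ violates the rank condition.

By the Chinese remainder theorem, there is an integer $s_0$ such that adding $s$ to that entry works precisely when $\gcd(s-s_0,\delta_j)=1$. Lemma 8 gives both a suitable $s\ge0$ and a suitable $s\le0$ of size $O(1+\log^2|\delta_j|)$. As long as all entries are at most $2q^N$ in absolute value, this size is $O(N^6)\le q^N$. Each entry is modified at most once, so the bound $2q^N$ persists.

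The determinant of the first $r$ columns is affine in each entry, and every modification was available with either sign. Choose the signs so that the absolute value of this determinant never decreases.

At the end, the maximal minors of $A$ have no common prime factor. With alternating signs, they form a primitive integer vector spanning $\ker A$. Its last coordinate has absolute value $\rho=|\delta_r|\ge|\det B|^N$.

*The system.* Express $A\mathbf x=0$ by $N$ products, which apply $B^N$, and by $O(N\log N)$ additions, which account for the modifications and set the result to zero. Every auxiliary variable is an integer linear form in $\mathbf x$. Hence the solutions form a line spanned by a primitive integer vector $u$ that has a coordinate $\pm\rho$. Negating this variable if necessary, we obtain a variable $x_{\rm out}$ with value $\rho$ at $u$.

*Extracting the unit.* Written out as scalar equations, the system has $O(N^2)$ integer rows $R_i$, with entries of absolute value at most $2$. They span $u^\perp$. Choose an integer vector $c'$ with $c'\cdot u=1$, write
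$$c'=\frac{u}{\|u\|_2^2}+\sum_i\lambda_iR_i,\qquad\text{and put}\qquad c=c'-\sum_i\lfloor\lambda_i\rfloor R_i.$$
Then $c$ is an integer vector with $c\cdot u=1$ and $\|c\|_\infty=O(N^2)$.

Define $x_{\rm in}=\sum_jc_jx_j$. This takes only $O(N^2)$ additions by the bucket method [Yao76]. Indeed, compute
$$T_s=\sum_{j:\,|c_j|\ge s}\operatorname{sign}(c_j)\,x_j$$
from $T_{s+1}$, for $s=\|c\|_\infty,\dots,1$, and then add up all the $T_s$. At the solution $u$, we have $x_{\rm in}=1$ and $x_{\rm out}=\rho$. ∎

### Construction of the template

*Proof of Proposition 6.* Extend the system of Lemma 9 by four variables and two additions,
$$a_1=a_0+x_{\rm in},\qquad b_1=b_0+x_{\rm out}.$$
We first translate it into equations $y(\pi)=y(\pi')$ between parallel paths in different components.

*The graph.* Call a path *full* if it goes from height $2q+1$ to height $1$. Create a full path of $2q$ edges, called the *ruler*. For a path $\pi$ between these heights, let $\bar y(\pi)$ be $y(\pi)$ minus the weight of the parallel segment of the ruler. The function $\bar y$ is additive along paths, and two parallel paths have the same $y$ exactly when they have the same $\bar y$.

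For each variable $x$, create an isolated full edge, its *register*. The value of $x$ is the $\bar y$-weight of its register. We use two operations on an edge $e$.

- To *clear* $e$, equate it with the parallel segment of the ruler. This says that $\bar y(e)=0$.
- To *load* $x$ on $e$, create a full path of at most three edges, one of which is parallel to $e$. Equate that edge with $e$, clear the others, and equate the whole path with the register of $x$. This says that $\bar y(e)=x$.

For an addition $x=x'+x''$, create a full path of two edges, load $x'$ and $x''$ on them, and equate the path with the register of $x$.

For a product, create a copy of $\Gamma$ with layer $t$ at height $2q+1-t$. Load the inputs on the edges indexing the columns of $B$, and clear all other edges. Equate the lines indexing the rows of $B$ with the registers of the outputs.

Name the registers of $a_0,a_1,b_0,b_1$ after their variables. Attach an edge $g$ from the head of $a_0$ to a new vertex of height $0$. Let $\mathcal P$ consist of all edges, the path $a_0g$, and all paths in the equations. Every component is a path or a copy of $\Gamma$, so the uniqueness requirement holds. There are $O(N^2)$ vertices, paths and equations, and at least $2N^2$ edges.

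Every weighting that satisfies the equations gives a solution of the $B$-system. Conversely, a solution of the $B$-system and arbitrary ruler weights give a weighting that satisfies the equations. In that weighting, $\bar y(e)$ is zero or the value of a variable, for each edge $e\neq g$.

*The rules.* Keep a maximal linearly independent subset of the equations. The linear form
$$y(b_1)-y(b_0)-\rho\,\big(y(a_1)-y(a_0)\big)$$
vanishes on their solutions, so it is a linear combination of the corresponding forms $y(\pi)-y(\pi')$. Orient each pair so that its coefficient is non-negative, and take the oriented pairs as the rules. This proves (A1).

*A strict solution.* Take the solution with $x_{\rm in}=1$, $a_0=0$ and $b_0=R\rho$. Give each ruler edge the weight $R/(2q)$, and give $g$ the weight $1/2$. For large $R$, the resulting weighting $v$ is positive, and
$$v(a_0)=R,\quad v(a_1)=R+1,\quad v(b_0)=R+R\rho,\quad v(b_1)=R+R\rho+\rho.$$
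The three displayed inequalities of (A2) hold for any $\kappa$ strictly between $\rho+\frac R{R+1}$ and $\rho+1$. The rules hold with equality. They are linearly independent, so an arbitrarily small perturbation makes all of them strict. This proves (A2).

Finally, $h=\Theta(N^2)$ and $\rho\ge q^{N^2/20}=h^{\Omega(h)}$. ∎

## 5 A lower bound

We can now prove our main result.

**Theorem 10.** *There are constants $k_0$ and $c>0$ such that, whenever $k_0\le k\le n\le m$, there is an instance with at most $n$ vertices, $m$ edges and $k$ players that has the following properties.*

1. *Its stochastic vertices are coins, its rewards are in $\{0,1\}$, and each of its intervals is $\{1/2\}$ or $\{1\}$.*
2. *It has a constrained NE.*
3. *Every $\frac1{10}$-constrained NE uses at least $cm^*$ edges whose probabilities are at most $2^{-2^{c\Phi}}$.*

We first show how a game enforces comparisons between paths, and then choose the comparisons.

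### From comparisons to games

**Definition 11 (Network).** A *network* is an acyclic graph in which every vertex has a *label*, consisting of a colour and an integer position. It has a distinguished edge $e^*$ that forms a component by itself, and a non-empty set of *comparisons*, which are ordered pairs $(\pi,\pi')$ of paths. Each comparison must be *separated*: from the first vertex of either path, no vertex is reachable that has the colour of the last vertex of the other path.

A vertex *matches* a label if it has the same colour and a position at least as large. The *shadow* $\operatorname{sh}(\pi)$ is the set of paths that start where $\pi$ starts and end at a vertex matching the label of the last vertex of $\pi$. The *source* of a comparison is its pair of first vertices. Its *type* is the pair of labels of its last vertices.

In the next lemma, a comparison costs only one edge if its source and its type are already present.

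**Lemma 12.** *Consider a network with $n_0$ vertices, $m_0$ edges and comparisons in total, $S$ sources, $K$ types and $C$ colours. There is an instance satisfying item 1 of Theorem 10, with $K+2$ players, $O(n_0+S+CK)$ vertices and $O(n_0+S+CK+m_0)$ edges, that has a controlled edge for each network edge and has the following properties.*

*(i) Suppose that a positive weighting $y$ satisfies $y(\tilde\pi)>y(\pi')$ for every comparison $(\pi,\pi')$ and every $\tilde\pi\in\operatorname{sh}(\pi)$. Then the instance has a constrained NE.*

*(ii) In any $\frac1{10}$-constrained NE, let $p(e)$ be the probability of the network edge $e$, and let $y(e)=-\log p(e)\in[0,\infty]$. Then $y(e^*)<\infty$, and every comparison $(\pi,\pi')$ satisfies*
$$y(\pi)\ge1+\min\Big\{y(e^*),\ \min_{\tilde\pi\in\operatorname{sh}(\pi')}y(\tilde\pi)\Big\}.$$

*Proof.* We describe the game and then prove the two properties.

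**Players and rewards.** The players are $\bigcirc$ and the *inspectors* $1,\dots,K+1$. The first $K$ inspectors correspond to the types. The two labels in an inspector's type are, in order, his *gain label* and his *loss label*. Inspector $K+1$ has no gain label, and his loss label is that of the head of $e^*$.

There are four terminals $t_{ab}$, for $a,b\in\{0,1\}$. The terminal $t_{ab}$ gives $a$ to $\bigcirc$ and $b$ to every inspector. The required payoffs are $1$ for $\bigcirc$ and $1/2$ for every inspector.

**The main loop.** Inspector $i$ controls a vertex $u_i$, and $u_1$ is initial. To *restart* means to move to $u_1$. There is a path $u_1\to\dots\to u_{K+1}$, followed by a coin that leads to $f_0$ or $f_1$. At $f_b$, player $\bigcirc$ either restarts or moves to $t_{1b}$.

**Tests.** For each source there is a coin leading to its two vertices. For each comparison of type $i$, there is an edge from $u_i$ to the coin of its source. We call this edge a *test*. Inspector $K+1$ has one test, to a coin that leads to $f_1$ or to the tail of $e^*$.

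**The network.** Player $\bigcirc$ controls every network vertex $v$. She may restart there. For each network edge $vw$, she may also move to a vertex $\hat w$, and we identify this move with $vw$. From $\hat w$, two coins send the token to $w$ with probability $1/2$, and to each of the two rails of $w$'s colour with probability $1/4$.

**Rails.** For each colour there are two paths, whose vertices are controlled by inspectors.

- The *gain rail* has a vertex for each inspector whose gain label has this colour, ordered by decreasing position of that label. It ends with a restart. At his vertex, an inspector may instead leave to $t_{01}$.
- The *loss rail* has a vertex for every inspector. Those whose loss label has this colour come first, ordered by increasing position. At his vertex, an inspector may leave by restarting. The rail ends in a chain of $\gamma=2n_0+2$ coins, shared by all colours, which reaches $t_{00}$ with probability $2^{-\gamma}$ and otherwise restarts.

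The inspectors whose gain label $w$ matches form a suffix of the gain rail of $w$'s colour. Those whose loss label $w$ does *not* match form a suffix of the loss rail. From $\hat w$, the token enters each rail at the start of this possibly empty suffix.

The size bounds follow from the construction. Every cycle passes through $u_1$, so a play splits into independent, identically distributed *rounds*. Suppose that a round ends at a terminal giving an inspector $1$ with probability $W$, and at a terminal giving him $0$ with probability $U$. His payoff is then $W/(W+U)$, or $0$ if $W=U=0$.

From the first vertex of a network path $\pi$ with $\ell$ edges, the token follows $\pi$ and then enters a specified one of the two rails with probability
$$2^{-\ell-1}p(\pi)\in\big[\,2^{-n_0}p(\pi),\ p(\pi)/4\,\big].\tag{1}$$

**Proof of (i).** Put $p(e)=2^{-sy(e)}$. For large $s$, these probabilities sum to at most $1$ at each vertex, and every comparison satisfies
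$$\sum_{\tilde\pi\in\operatorname{sh}(\pi)}p(\tilde\pi)\le2^{-n_0-\gamma}p(\pi').\tag{2}$$
Player $\bigcirc$ uses $p$ and restarts with the remaining probability. At both $f_0$ and $f_1$, she moves to the terminal with probability $z=2^{-\gamma-2}p(e^*)$. Inspectors never test and never leave a rail. The payoffs are as required, and $\bigcirc$ cannot improve on $1$.

Let inspector $i$ deviate. We show that $W\le U$, conditionally on each of his choices at $u_i$.

- If he continues along the main loop, then $W=U=z/2$.
- Suppose that he tests $(\pi,\pi')$. He can win only by entering a gain rail from a vertex matching his gain label. By separation, this requires a path in $\operatorname{sh}(\pi)$. On the other hand, he cannot intervene when the token enters the loss rail at the end of $\pi'$. So (1) and (2) give $W\le U$.
- For the test of inspector $K+1$, we have $W=z/2=2^{-\gamma}p(e^*)/8=U$.

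His payoff is therefore at most $1/2$.

**Proof of (ii).** Let $P_{ab}$ be the probability that the play ends in $t_{ab}$. The constraints give $P_{00}+P_{01}\le0.1$ and $P_{11}+P_{01}\ge0.4$. Hence
$$P_{11}\ge0.3+P_{00}\ge4P_{00}.$$
Let $z$ be the probability of the edge $f_1t_{11}$, and let $\alpha_i$ be the probability that a round visits $u_i$. A round ends in $t_{11}$ with probability $\alpha_{K+1}z/2$. Thus $z>0$ and $\alpha_i\ge\alpha_{K+1}>0$. Moreover, a round ends in $t_{00}$ with probability at most $\alpha_iz/8$, for every $i$.

Let inspector $i$ deviate by always choosing one fixed test and by leaving every rail whenever he can. His payoff can be at most $0.6+0.1$, so $W\le3U$. The terminal $t_{10}$ is now unreachable. Rounds that leave the main loop before $u_i$ contribute at most $\alpha_iz/8$ to $U$, since the deviation can only lower their probability of ending in $t_{00}$.

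For $i=K+1$, we obtain $z/2\le\frac38\big(z+2^{-\gamma}p(e^*)\big)$. Therefore
$$0<z\le3\cdot2^{-\gamma}p(e^*),\tag{3}$$
and $y(e^*)$ is finite.

Now consider the test of $(\pi,\pi')$. If the token enters the gain rail at the end of $\pi$, it reaches $t_{01}$, whatever the other inspectors do. To reach $t_{00}$, it must enter a loss rail from a vertex matching the inspector's loss label. By separation, this requires a path in $\operatorname{sh}(\pi')$. By (1),
$$2^{-n_0-1}p(\pi)\le\frac38\Big(z+2^{-\gamma}\sum_{\tilde\pi\in\operatorname{sh}(\pi')}p(\tilde\pi)\Big).$$
A shadow has at most $2^{n_0}$ paths. Using (3) and $\gamma=2n_0+2$, we conclude that
$$p(\pi)\le\tfrac12\max\Big\{p(e^*),\ \max_{\tilde\pi\in\operatorname{sh}(\pi')}p(\tilde\pi)\Big\}.\qquad∎$$

### Packing copies of the template

**Lemma 13.** *Let $H$ be a template of size $h$ that amplifies by $\rho$. Let $\Delta\ge2$ and $L\ge h$ be even integers, and put $T=h\Delta^2L$. There is an instance satisfying items 1 and 2 of Theorem 10 with*
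$$O(h^2\Delta)\text{ players},\qquad O(h^2\Delta L)\text{ vertices},\qquad O(h^2\Delta^2L)\text{ edges},$$
*in which every $\frac1{10}$-constrained NE uses at least $|E(H)|\,T/2$ edges of probability at most $2^{-\rho^{T/2}}$.*

*Proof.* We build a network and apply Lemma 12.

**The graph.** The vertices are the triples $(w,b,i)$ with $w\in V(H)$, $b\in[L]$ and $-h\Delta<i\le h\Delta$. Such a vertex has colour $(w,b\bmod2)$ and position $i$. For each $(d,j,b)\in[\Delta]\times[h\Delta]\times[L]$, insert a copy of $H$ by the map
$$w\longmapsto\big(w,\ b,\ j-d\,\eta(w)\big).$$
We call $d$ the *lane* of the copy and of its edges. In lane $d$, an edge $uw$ advances the position by $d(\eta(u)-\eta(w))$. An edge therefore determines its copy, so the copies are edge-disjoint.

Number the copies $1,\dots,T$ in the lexicographic order of $(d,j,b)$, and write $\pi^t$ for the image of $\pi$ in copy $t$. Add an edge $e^*$ between two new vertices with new colours. It forms lane $\Delta+1$, and we write $e^{T+1}=e^*$ for every edge $e$ of $H$.

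**Claim 1.** *If $\pi\in\mathcal P$ and copy $t$ is in lane $d$, then every path in $\operatorname{sh}(\pi^t)$ other than $\pi^t$ contains an edge of a lane greater than $d$.*

Such a path projects to a path of $H$ with the same endpoints as $\pi$, and hence to $\pi$ itself. It advances the position at least as far as $\pi^t$ does. If none of its lanes exceeds $d$, then all of them equal $d$, and the path is $\pi^t$. This proves the claim.

**The comparisons.** One should read $(\pi,\pi')$ as "$\pi$ is heavier than $\pi'$". We include:

- **(C1)** $(\pi^t,\pi'^t)$, for every rule $(\pi,\pi')$ and every $t$;
- **(C2)** $(a_1^{t+1},b_1^t)$, $(b_0^t,a_0^{t+1})$, and $(\pi^{t+1},\pi^t)$ for all $\pi\in\mathcal P$, whenever $t$ and $t+1$ are in the same lane;
- **(C3)** $(a_1^t,(a_0g)^t)$, whenever $t\le T$ is the first copy of its lane;
- **(C4)** $(e^{t+1},\pi^t)$ for all edges $e$ of $H$ and all $\pi\in\mathcal P$, whenever $t\le T$ is the last copy of its lane.

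The comparisons (C1) and (C3) involve different components of $H$. Since $L$ is even, consecutive copies have indices $b$ of different parity. The edge $e^*$ has its own colours. Thus all comparisons are separated.

**Size.** The comparisons (C1) and (C2) arise from $O(h)$ pairs of parallel paths of $H$. Their two paths lie in the same lane, with offsets $j$ that differ by at most one. Hence their first positions differ by at most one, and so do their last positions. Each pair therefore contributes $O(h\Delta L)$ sources, $O(h\Delta)$ types and $O(T)$ comparisons. There are only $O(h^2\Delta)$ comparisons (C3) and (C4).

The network thus has $O(h^2\Delta L)$ vertices and sources, $O(h^2\Delta)$ types, $O(h)$ colours, and $O(hT)$ edges and comparisons. Since $L\ge h$, Lemma 12 gives the stated sizes.

**An exact equilibrium exists.** Take $v$ and $\kappa$ from (A2), and put $y(e^t)=s_tv(e)$, where $s_1=1$ and $s_{t+1}=\kappa s_t$ within a lane. At the start of each new lane, choose the scale so large that each of its edges outweighs all earlier lanes together. Choose $y(e^*)$ in the same way.

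By (A2) and the choice of scales, $y(\pi)>y(\pi')$ for every comparison. The lane of $\pi$ is always at least that of $\pi'$. By Claim 1, the other paths in $\operatorname{sh}(\pi)$ are then heavier than $\pi'$ as well. So Lemma 12(i) applies.

**Approximate equilibria have small probabilities.** Fix a $\frac1{10}$-constrained NE, with weights $y\ge0$ as in Lemma 12(ii). For $d\in[\Delta]$, let $\nu_d$ be the least weight of an edge in a lane greater than $d$. It is finite, because $\nu_d\le y(e^*)$. By Claim 1, each comparison whose second path lies in lane $d$ satisfies
$$y(\pi)\ge1+\min\{y(\pi'),\nu_d\}.\tag{4}$$

**Claim 2.** *If $\pi\in\mathcal P$ and copy $t$ is in lane $d$, then $y(\pi^t)<\nu_d$.*

We use downward induction on $d$. Let $t$ be the last copy in lane $d$. We first observe that $\nu_d=y(e^{t+1})$ for some edge $e$. This is clear for $d=\Delta$. For $d<\Delta$, the induction hypothesis says that every edge of lane $d+1$ is lighter than all edges of later lanes. Together with (4) and (C2), it also shows that the weight of each edge of $H$ increases from copy to copy in lane $d+1$. So the minimum is attained in the first copy of that lane.

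Now (C4) gives $\nu_d\ge1+\min\{y(\pi^t),\nu_d\}$, and so $y(\pi^t)<\nu_d$. If $t'$ and $t'+1$ are in lane $d$ and $y(\pi^{t'+1})<\nu_d$, then (C2) gives $\nu_d>1+\min\{y(\pi^{t'}),\nu_d\}$, and so $y(\pi^{t'})<\nu_d$. This proves the claim.

By Claim 2, all weights are finite, and (4) becomes $y(\pi)\ge1+y(\pi')$. Put $D_t=y(a_1^t)-y(a_0^t)$. Then $D_1\ge1$ by (C3), while (C1) and (A1) give
$$y(b_1^t)\ge y(b_1^t)-y(b_0^t)\ge\rho D_t.$$
Within a lane, (C2) gives $D_{t+1}\ge y(b_1^t)-y(b_0^t)$. Between lanes, (C3) and (C4) give $D_{t+1}\ge y(g^{t+1})\ge y(b_1^t)$. In both cases $D_{t+1}\ge\rho D_t$. Hence $y(b_1^t)\ge\rho^t$ for every $t$.

Copy $T/2$ is the last one in lane $\Delta/2$. By Claim 2, every edge in the remaining $T/2$ copies has a finite weight greater than $\rho^{T/2}$. ∎

### Choosing the parameters

*Proof of Theorem 10.* Let $C_1\ge1$ bound the three implicit constants in Lemma 13, and let $k_0$ be sufficiently large. Put
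$$x=m^*/n\in[1,k],\qquad \Delta=2\lceil x/k_0\rceil.$$
Then $2x/k_0\le\Delta\le2x$ and $k/\Delta\ge k_0/4$. By Proposition 6, we can choose a template whose size satisfies
$$4C_1\le(k/\Delta)^{1/5}\le h\le(k/\Delta)^{1/4}.$$
Let $L$ be the largest even integer with $2C_1h^2\Delta L\le n$. Since $n\ge k\ge h^4\Delta$, we have $L\ge2h$ and $h^2\Delta L=\Theta(n)$.

The instance of Lemma 13 has at most $C_1h^2\Delta\le k$ players, at most $n/2$ vertices, and at most $\Delta n/2\le m$ edges. Moreover, $hT=\Theta(\Delta n)=\Theta(m^*)$. The template has $\Theta(h)$ edges, so the lemma yields $\Omega(m^*)$ used edges of probability at most $2^{-\rho^{T/2}}$. Finally,
$$\log\rho^{T/2}=\Omega(Th\log h)=\Omega\big(m^*\log(k/\Delta)\big)=\Omega(\Phi),$$
because $k/\Delta\ge\max\{2,\ k/(2x)\}$. ∎

In the floating-point format of [ABCT25], a distribution is given by numbers $f2^{-e}$, with integer mantissas $f$ and exponents $e$, whose sum is close to $1$ and which are then normalised.

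**Corollary 14.** *Fix $\tau\ge4$ and $\varepsilon\in(0,1/10]$, and let $k_0\le k\le n\le m$. Consider the instances with these parameters that have a constrained NE. In the worst case, a floating-point $\varepsilon$-constrained NE needs $\Theta(\Phi)$ bits for its longest exponent, and $\Theta(m^*\Phi)$ bits for the exponents of all its used edges together. In fixed-point notation it needs $2^{\Omega(\Phi)}$ bits.*

*Proof.* A non-zero probability $p$ needs an exponent of at least $\log(1/p)-O(1)$, and at least $\log(1/p)$ fixed-point digits. So the lower bounds follow from Theorem 10.

For the upper bounds, take the exact equilibrium of Theorem 3. Rounding it to $O(n^2+\log(1/\varepsilon))$ significant bits gives an $\varepsilon$-constrained NE with the same support [ABCT25, Lemma 9 and its proof]. It has at most $3m^*$ exponents, each of $O(\Phi)$ bits. ∎

## 6 Conclusion and discussion

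For $k_0\le k\le n\le m$, the second exponent of the patience of constrained stationary equilibria is $\Theta(\Phi)$. The answer is the same for exact equilibria and for error $1/10$. With $n$ players, the exponents of a floating-point solution take $\Theta(n^2\log n)$ bits in the worst case on sparse graphs, and $\Theta(n^4)$ bits on dense graphs.

We have not tried to optimise the constant $1/10$ or the constant $k_0$, which is very large in our proof. The lower bound relies on payoff constraints, and we do not know whether the same dependence on $k$ occurs without them. It concerns fixed-point and floating-point descriptions of strategies, and does not imply a lower bound on the time needed for the decision problem. It would be interesting to know whether that problem requires time $2^{\Omega(\Phi)}$ under the exponential time hypothesis.

## A Appendix for Section 3

A complex trilinear form $\mathcal T$ is *degenerate* if there are non-zero vectors $u,v,w$ such that $\mathcal T(\cdot,v,w)$, $\mathcal T(u,\cdot,w)$ and $\mathcal T(u,v,\cdot)$ all vanish identically. We use two classical results.

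**Lemma 15 ([GKZ94, Theorems XIV.1.3 and XIV.2.4]; see also [Ott13, Section 4]).** *Suppose that each of $k_1,k_2,k_3$ is at most the sum of the other two. The degenerate tensors of format $(k_1+1)\times(k_2+1)\times(k_3+1)$ are the zeros of a non-zero homogeneous polynomial $\operatorname{Det}$. Its degree is the coefficient of $z_1^{k_1}z_2^{k_2}z_3^{k_3}$ in*
$$(1-z_1z_2-z_1z_3-z_2z_3-2z_1z_2z_3)^{-2}.$$

**Lemma 16 (Siegel's lemma; see [HiS00, Section D.4]).** *A system of $r$ homogeneous linear equations in $U>r$ unknowns, with integer coefficients of absolute value at most $A\ge1$, has a non-zero integer solution with entries of absolute value at most $(UA)^{r/(U-r)}$.*

Let $a,b$ be as in Lemma 4, and put $M=(a+1)(b+1)(a+b+1)$. Since $(2b/a)^a\ge(1+b/a)^a>b$, polynomial factors in $b$ are absorbed by $(2b/a)^{O(a)}$.

**Lemma 17.** *There is an integer $d\le(2b/a)^{O(a)}$ with the following property. For each $s$ with $b\le s\le a+b+1$, some non-zero integer form $P_s$ of degree $d$, with coefficients of absolute value at most $M^{2d}$, vanishes on all degenerate tensors of format $(a+1)\times(b+1)\times s$.*

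*Proof.* Lemma 15 applies to $(a,b,s-1)$. Its series has non-negative coefficients. Put $\zeta=a/(2b)\le1/2$, and evaluate the series at $z_1=\zeta/4$ and $z_2=z_3=1-\zeta$. The expression in parentheses is at least $2\zeta-\zeta^2-\zeta\ge\zeta/2$. Hence
$$\deg\operatorname{Det}\le(2/\zeta)^2(4/\zeta)^a(1-\zeta)^{-3b}\le(4b/a)^2(64b/a)^a,$$
where we used $1-\zeta\ge4^{-\zeta}$. Let $D$ be the last bound rounded up, and let $d=2MD$.

Let $\mathcal T_0$ be the tensor with indeterminate entries, except for zeros wherever at least two indices take their first value. Let $\varphi=(A_1\otimes A_2\otimes A_3)\mathcal T_0$, where the $A_i$ are square matrices of indeterminates. For invertible $A_i$, the values of $\varphi$ are exactly the degenerate tensors. So $\operatorname{Det}\circ\varphi$ is identically zero. Each entry of $\varphi$ is a sum of at most $M$ monomials with coefficient $1$.

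A form $P$ of degree $d$ has $U\le M^d$ coefficients. The identity $P\circ\varphi=0$ is a homogeneous linear system in these coefficients, with integer entries of absolute value at most $M^d$. Its complex solutions include all multiples of $\operatorname{Det}$ of degree $d$. These form a space of dimension at least
$$U\prod_{j=1}^{M-1}\frac{d-D+j}{d+j}\ge U(1-D/d)^M\ge U/2.$$
The system thus has rank at most $U/2$. Apply Lemma 16 to a maximal independent set of its equations. ∎

### Proof of Lemma 4

A list of $s$ polynomials that are affine in $x$ and affine in $y$ is a list of bilinear forms in $(1,x)$ and $(1,y)$. We regard it as a tensor of format $(a+1)\times(b+1)\times s$. Call $J\subseteq[S]$ *admissible* if $b\le|J|\le a+b+1$.

*A perturbation.* Choose such polynomials $g_1,\dots,g_S$, with all coefficients in $[2^Sd+1]$, so that $P_{|J|}((g_j)_{j\in J})\ne0$ for every admissible $J$. This is possible because the product of these expressions is a non-zero polynomial of degree at most $2^Sd$ in the coefficients.

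For $t>0$, let $X_t$ be the set of points of $[-1,2]^{1+a+b}$ that satisfy all the inequalities $f_j+tg_j\ge0$. Each $g_j$ is positive on the unit cube, so $X\subseteq X_t$. For small $t$, the perturbed bounds on the variables keep $X_t$ in the interior of the larger cube. Let $(z_t,x_t,y_t)$ maximise $z$ on $X_t$. By compactness, $z_t\to z^*$ as $t\to0$.

*A degenerate tensor.* With $(z_t,x_t)$ fixed, the feasible $y$ form a polytope. Take $y_t$ to be one of its vertices, so that at least $b$ of the perturbed inequalities are tight.

The gradients in $(x,y)$ of the tight inequalities are linearly dependent. Otherwise, the implicit function theorem would let us increase $z$ while keeping them tight. A minimal dependent set has at most $a+b+1$ members. Adding further tight inequalities if necessary, we obtain an admissible set $J$ of tight inequalities and a non-zero dependency $\xi\in\mathbb R^J$.

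The tensor $(f_j(z_t,\cdot,\cdot)+tg_j)_{j\in J}$ is degenerate at the vectors $(1,x_t)$, $(1,y_t)$ and $\xi$. Indeed, tightness says that its contraction with the first two vectors vanishes. The dependency says that the other two contractions vanish outside their homogenising coordinate. They vanish in that coordinate too, since the value of the tensor at the three vectors is zero.

*The limit.* Consequently $(t,z_t)$ is a zero of
$$Q_J(t,z)=P_{|J|}\big((f_j(z,\cdot,\cdot)+tg_j)_{j\in J}\big)\in\mathbb Z[t,z].$$
This polynomial is non-zero, since its coefficient of $t^d$ is $P_{|J|}((g_j)_{j\in J})$. Its coefficients have absolute value at most
$$A=M^{3d}\big(2^{\lambda+1}+2^Sd+1\big)^d.$$
One set $J$ occurs along a sequence $t\to0$. Divide $Q_J$ by the largest power of $t$ that divides it, and pass to the limit along this sequence. We find that $z^*$ is a root of a non-zero integer polynomial whose coefficients are bounded by $A$. Since $z^*>0$, Cauchy's bound gives $1/z^*\le1+A$. Therefore $\log(1/z^*)\le(\lambda+S)(2b/a)^{O(a)}$. ∎
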